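\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newcommand{\E}{\mathrm{E}}

\begin{document}

\title{Optimal ceilings for exponential tail bounds with applications to
portfolio optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Any random variable can be given a ceiling if one pays for the probability of
exceeding it. We show that, with the best individual ceilings, the exponential
bound on a sum of independent random variables is at most a universal constant
times the square root of the true tail probability. Nothing is assumed about
the distributions, their number or the threshold. This extends a theorem of
Hahn and Klass from identical to heterogeneous summands, where a common ceiling
gives no guarantee at all. Repeating the construction $k$ times improves the
power $1/2$ to $k/(k+1)$, and each of these powers is optimal. As an
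application, in every market of independent investments, a product of
single-investment factors yields a portfolio whose shortfall probability is at
most a constant times the square root of the smallest possible.
\end{abstract}

\section{Introduction}

This article asks how accurate an exponential tail bound can become when the
ceiling of each summand is ours to choose. Jebara \cite{Jeb18} refined
Bennett's inequality \cite{Ben62} by letting every random variable keep its own
ceiling. He also observed that the resulting bound, once optimized over
portfolio weights, splits into one factor per investment. There, and in later
work \cite{JZ22}, the ceilings are part of the data. However, any number can
serve as a ceiling if we add the probability that it is exceeded. Are there
always ceilings that make the product bound, and the portfolio it recommends,
nearly optimal?

Recall the truncation bound behind the inequalities of Fuk and Nagaev
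\cite{FN71}. It combines a union bound with Markov's inequality. Throughout,
$\E[Z;A]$ denotes $\E[Z\mathbf{1}_A]$.

\begin{thm}[Fuk and Nagaev, 1971]
\label{thm:fn}
For independent real-valued $X_1,\ldots,X_n$, real numbers $t,M_1,\ldots,M_n$
and $\lambda>0$,
\[
\Pr\Big(\sum_{i=1}^n X_i\ge t\Big)\le
\sum_{i=1}^n\Pr(X_i>M_i)+e^{-\lambda t}\prod_{i=1}^n\E[e^{\lambda X_i};X_i\le M_i].
\]
\end{thm}

For homogeneous summands, the accuracy of truncation was determined by Hahn and
Klass \cite{HK97}.

\begin{thm}[Hahn and Klass, 1997]
\label{thm:hk}
There is a universal $c>0$ with the following property. For independent and
identically distributed $X_1,\ldots,X_n$ and any $t$, a single truncation
yields a quantity $F$, formed from the probability of a large summand and an
exponential bound, such that
\[
cF^2\le\Pr\Big(\sum_{i=1}^nX_i\ge t\Big)\le 2F.
\]
\end{thm}

The general results we know of for heterogeneous summands are of a different
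kind. Lata{\l}a \cite{Lat97} estimates moments, while Hitczenko and
Montgomery-Smith \cite{HM01} and Klass and Nowicki \cite{KN07,KN10} estimate
quantiles. Such estimates allow the threshold to move by a constant factor,
which can change the probability arbitrarily. At a fixed threshold, Fan, Grama
and Liu \cite{FGL15} complement Talagrand's missing factor \cite{Tal95} with a
matching lower bound. They require Bernstein's condition and a limited range
of $t$.

We will prove the guarantee of Theorem~\ref{thm:hk} for arbitrary independent
summands at every fixed threshold. Individual ceilings are essential for this.
We then pass the square-root barrier: conditioning on at most $k$ summands that
exceed their ceilings gives the power $k/(k+1)$. Since we compare with the
actual probability, our bounds use the truncated moment generating functions
themselves, rather than the two-moment estimates of them in \cite{Jeb18}.

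The plan is as follows. Section~\ref{sct:main} derives the bounds.
Section~\ref{sct:homo} shows with homogeneous variables that their powers are
optimal, and Section~\ref{sct:hetero} shows with heterogeneous variables that a
common ceiling fails. Section~\ref{sct:portfolio} treats portfolios. The
appendices prove the dimension-free reverse Chernoff inequality on which the
argument rests.

\section{Choosing the ceilings}
\label{sct:main}

We begin with the accuracy of Theorem~\ref{thm:fn}. No effort is made to
optimize the constants.

\begin{thm}
\label{thm:sqrt}
Let $X_1,\ldots,X_n$ be independent real-valued random variables, let $t$ be
real and let $q=\Pr(\sum_iX_i\ge t)$. Then
\[
q\le\inf_{M\in\mathbb{R}^n,\ \lambda>0}\Big\{
\sum_{i=1}^n\Pr(X_i>M_i)+e^{-\lambda t}\prod_{i=1}^n\E[e^{\lambda X_i};X_i\le M_i]
\Big\}\le 10^4\sqrt{q}.
\]
\end{thm}

This is the case $k=1$ of the main theorem. To state it, we let random
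variables take values in $[-\infty,\infty)$, with $e^{-\infty}=0$. For an
independent family $X=(X_1,\ldots,X_n)$ define the tail and its Chernoff bound
by
\[
q(X,t)=\Pr\Big(\sum_iX_i\ge t\Big),\qquad
J(X,t)=\inf_{\lambda>0}e^{-\lambda t}\prod_i\E[e^{\lambda X_i}].
\]
Thus $q\le J\le1$. Given ceilings $M\in\mathbb{R}^n$, let $\hat X_i=X_i$ when
$X_i\le M_i$ and $\hat X_i=-\infty$ otherwise. Write
\[
\hat X=(\hat X_1,\ldots,\hat X_n),\qquad
X^{(i)}=(\hat X_1,\ldots,\hat X_{i-1},X_{i+1},\ldots,X_n).
\]
Theorem~\ref{thm:fn} uses the trivial bound $1$ once a summand exceeds its
ceiling. We may instead condition on that summand and truncate the others
afresh. Set $F_0=1$ and, for $k\ge1$,
\[
F_k(X,t)=\inf_{M\in\mathbb{R}^n}\Big\{J(\hat X,t)+
\sum_{i=1}^n\int_{x>M_i}F_{k-1}(X^{(i)},t-x)\Pr(X_i\in dx)\Big\}.
\]
By induction $F_k$ is nonincreasing in $t$, so the integrands are measurable.
The infimum in Theorem~\ref{thm:sqrt} is $F_1$.

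\begin{thm}
\label{thm:main}
For every finite independent family $X$, every real $t$ and every $k\ge1$,
\[
q(X,t)\le F_k(X,t)\le 10^4\,k^2\,q(X,t)^{k/(k+1)}.
\]
\end{thm}

\begin{proof}
Write $q=q(X,t)$ and $q_i(x)=q(X^{(i)},t-x)$. Split the event
$\{\sum_iX_i\ge t\}$ according to the first index, if any, at which
$X_i>M_i$. For every choice of ceilings this gives
\begin{equation}
\label{eq:split}
q=q(\hat X,t)+\sum_{i=1}^n\int_{x>M_i}q_i(x)\Pr(X_i\in dx).
\end{equation}
The inequality $q\le F_k$ follows by induction on $k$.

For the other inequality, let $A_k=1+2000k(k+3)$. Then
$A_k-A_{k-1}=4000(k+1)$ and $A_k\le10^4k^2$ for $k\ge1$. We prove by induction
on $k$, for all families and thresholds at once, that
\[
F_k\le A_k\,q^{k/(k+1)}.
\]
For $k=0$ this reads $1\le1$. Let $k\ge1$. For the empty family we have
$F_k=J=q\in\{0,1\}$, so assume $n\ge1$. Fix $\zeta>0$ and a positive number
$\bar q\in[q,1]$, and put
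\[
h=\bar q^{\,k/(k+1)}.
\]

We choose the ceilings one after another, placing each just below the value
that would lift the conditional tail to $h$. The function $q_i$ depends only on
the earlier ceilings $M_1,\ldots,M_{i-1}$. It is nondecreasing and
right-continuous, and it tends to $0$ at $-\infty$. Hence
\[
m_i=\inf\{x:q_i(x)\ge h\}\in(-\infty,+\infty]
\]
has the property that $q_i(x)\ge h$ exactly when $x\ge m_i$. Choose a real
$M_i<m_i$ with $\Pr(M_i<X_i<m_i)\le\zeta/n$.

Consider first the integrals in the definition of $F_k$. By the induction
hypothesis each integrand is at most $A_{k-1}q_i(x)^{1-1/k}$. This is at most
$A_{k-1}$ for every $x$, and at most $A_{k-1}h^{-1/k}q_i(x)$ for $x\ge m_i$.
By \eqref{eq:split}, the integrals therefore sum to at most
\begin{equation}
\label{eq:integrals}
A_{k-1}\big(\zeta+h^{-1/k}\bar q\big)=A_{k-1}(\zeta+h).
\end{equation}

Consider next $J=J(\hat X,t)$. We claim that
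\begin{equation}
\label{eq:J}
J\le4000(k+1)h.
\end{equation}
We may assume $J>h$. Theorem~\ref{thm:reverse} in the Appendix states that, for
every $u\ge1$,
\[
J\le1000\Big(1+\frac{\ln(1/J)}{u}\Big)
\Big(\max_i\Pr\Big(M_i+\sum_{j\ne i}\hat X_j\ge t\Big)+e^u\,q(\hat X,t)\Big).
\]
Since $\hat X_j\le X_j$, the $i$th probability in the maximum is at most
$q_i(M_i)<h$, and $q(\hat X,t)\le\bar q$. Take $u=1+\ln(1/\bar q)/(k+1)$. Then
$e^u\bar q=eh$ and $\ln(1/J)\le\ln(1/h)\le ku$. Thus
$J\le1000(k+1)(1+e)h$, which proves \eqref{eq:J}.

Adding \eqref{eq:integrals} and \eqref{eq:J} gives
$F_k\le A_kh+A_{k-1}\zeta$. Let $\zeta\to0$ and $\bar q\to q$.
\end{proof}

The proof locates good ceilings by means of the unknown tails $q_i$, but the
bounds $F_k$ are defined from the marginal distributions alone. The number of
rounds needed for a given accuracy does not depend on $n$. For instance, if
$0<q<1$ and $k=\lceil\ln(1/q)\rceil$, then $F_k\le10^4e\,k^2q$, so the loss is
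only a squared logarithm. Applying the theorems to $-X_i$ gives their
counterparts for lower tails, with floors in place of ceilings.

The recursion is modeled on Sahni's scheme for the knapsack problem
\cite{Sah75}, in which enumerating $k$ items gives the approximation ratio
$k/(k+1)$. Here that ratio appears in the exponent.

\section{Examples with homogeneous random variables}
\label{sct:homo}

This section shows that the powers in Theorem~\ref{thm:main} cannot be raised,
even for identically distributed summands. We use the inequality
\begin{equation}
\label{eq:gm}
\max\big(Ae^{-\lambda\gamma},Be^{\lambda(1-\gamma)}\big)\ge A^{1-\gamma}B^\gamma
\qquad(A,B>0,\ 0<\gamma<1),
\end{equation}
which holds because a maximum dominates a weighted geometric mean.

Take $n=k+1$ variables equal to $1$ with probability $p<1/e$ and to $0$
otherwise. Let $S$ be their sum and let $t=k+\gamma$ with $0<\gamma<1$. Then
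$q=p^{k+1}$, and \eqref{eq:gm} gives
\begin{equation}
\label{eq:bern}
J(X,t)\ge\Pr(S\ge k)^{1-\gamma}\Pr(S=k+1)^\gamma\ge p^{k+\gamma}.
\end{equation}
We claim that $F_k\ge p^{k+\gamma}$. This is clear for $k=0$. For $k\ge1$, if
all ceilings are at least $1$ then $\hat X=X$ and \eqref{eq:bern} applies.
Otherwise let $i$ be the first index with $M_i<1$. The family $X^{(i)}$
consists of $k$ unaltered variables, so by induction the $i$th integral is at
least $p\cdot p^{k-1+\gamma}$. This proves the claim. With $\gamma=1/\ln(1/p)$
we obtain
\[
F_k\ge e^{-1}q^{k/(k+1)},
\]
and $q$ can be made arbitrarily small.

The same variables show that Theorem~\ref{thm:reverse} has the right order.
Take $M_i=1$ and $u=\ln(1/p)$. In the notation of that theorem,
$\eta=e^uq=p^k$ and $\ln(1/J)\le nu$, so its right hand side is at most
$4000np^k$. As $\gamma\to0$, the middle term of \eqref{eq:bern} tends to
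$\Pr(S\ge k)\ge0.6\,np^k$.

\section{An example with heterogeneous random variables}
\label{sct:hetero}

One ceiling suffices in Theorem~\ref{thm:hk}, but it fails as soon as two
summands differ. Let $X_1=2$ with probability $1/4$ and $X_2=1$ with
probability $p<1/e$, both being $0$ otherwise. Take $t=2+\gamma$ with
$\gamma=1/\ln(1/p)$, so that $q=p/4$.

Suppose $M_1=M_2$ in Theorem~\ref{thm:fn}. If $M_1<2$, the bound is at least
$\Pr(X_1>M_1)\ge1/4$. If $M_1\ge2$, nothing is truncated, and by \eqref{eq:gm}
the bound is at least
\[
\tfrac14\max\big(e^{-\lambda\gamma},pe^{\lambda(1-\gamma)}\big)\ge
\tfrac14p^\gamma=\frac1{4e}.
\]
So every bound with a common ceiling exceeds $9\%$, however small $q$ is.
Centering does not help. Both medians are already $0$, and if
$M_1-\E[X_1]=M_2-\E[X_2]$ then $M_1\ge2$ still forces $M_2\ge1$. In contrast,
the individual ceilings $M_1=2$ and $M_2=0$ give the bound $p=4q$ as
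$\lambda\to\infty$. The variable that must be truncated is the one with the
smaller range.

\section{An application to portfolio selection}
\label{sct:portfolio}

Consider independent investments with real-valued returns $X_1,\ldots,X_n$ and
a target $\tau$. A portfolio is a vector of proportions $\alpha_i\ge0$ that sum
to one. Roy's safety-first criterion \cite{Roy52} seeks to minimize the
shortfall probability. Write
\[
\Phi(\alpha)=\Pr\Big(\sum_{i=1}^n\alpha_iX_i\le\tau\Big),\qquad
\Phi^*=\inf_\alpha\Phi(\alpha).
\]
The function $\Phi$ need not be convex or continuous. Stutzer \cite{Stu00}
replaces it by its exponential rate. Jebara \cite{Jeb18} notes that, under
independence, the substitution $\lambda_i=\lambda\alpha_i$ lets each
investment be optimized separately. That substitution survives truncation. For
a floor $L$ define
\[
\varphi_i(L)=\inf_{\lambda_i>0}\E[e^{\lambda_i(\tau-X_i)};X_i\ge L]\le1,
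\]
and let
\[
\Psi=\inf_{L\in\mathbb{R}^n}\Big\{\sum_{i=1}^n\Pr(X_i<L_i)+
\prod_{i=1}^n\varphi_i(L_i)\Big\}.
\]
The bound of \cite{Jeb18} arises by taking each $L_i$ to be a true floor and
estimating $\varphi_i(L_i)$ from the mean and variance.

\begin{thm}
\label{thm:portfolio}
For all independent returns and every target,
$\Phi^*\le\Psi\le10^4\sqrt{\Phi^*}$.
\end{thm}

\begin{proof}
Given floors $L_i$ and numbers $\lambda_i>0$, let
$\alpha_i=\lambda_i/\sum_j\lambda_j$. Theorem~\ref{thm:fn}, applied to the
variables $\lambda_i(\tau-X_i)$ with $t=0$ and $\lambda=1$, gives
\begin{equation}
\label{eq:port}
\Phi(\alpha)\le\sum_i\Pr(X_i<L_i)+\prod_i\E[e^{\lambda_i(\tau-X_i)};X_i\ge L_i].
\end{equation}
Hence $\Phi^*\le\Psi$.

Conversely, fix any portfolio $\alpha$. Apply Theorem~\ref{thm:sqrt} with $t=0$
to the variables $\alpha_i(\tau-X_i)$ for which $\alpha_i>0$. A ceiling $M_i$
corresponds to the floor $L_i=\tau-M_i/\alpha_i$, and the $i$th factor of the
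product is then at least $\varphi_i(L_i)$. When $\alpha_i=0$, let
$L_i\to-\infty$ and use $\varphi_i\le1$. We obtain
$\Psi\le10^4\sqrt{\Phi(\alpha)}$.
\end{proof}

The proof needs heterogeneous summands even when the investments are
identically distributed, because the competing portfolio may have unequal
weights.

Good floors can be found among finitely many quantiles. Given
$\varepsilon\in(0,1)$, let $L_{ij}$ be the largest $L$ with
$\Pr(X_i<L)\le j\varepsilon/n$, for $j=1,\ldots,n$. Each of the $n^2$ numbers
$\varphi_i(L_{ij})$ is the value of a convex problem in one variable. From
these numbers, dynamic programming over the partial sums of the $j_i$ solves
\begin{equation}
\label{eq:dp}
\text{minimize }\prod_{i=1}^n\varphi_i(L_{ij_i})
\quad\text{subject to}\quad\sum_{i=1}^nj_i\le2n
\end{equation}
in $O(n^3)$ arithmetic operations.

\begin{thm}
\label{thm:algorithm}
If $10^4\sqrt{\Phi^*}<\varepsilon<1$, the minimum in \eqref{eq:dp} is less than
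$\varepsilon$. Take the minimizing floors and any $\lambda_i>0$ that make the
product in \eqref{eq:port} less than $\varepsilon$. Then the portfolio
$\alpha_i=\lambda_i/\sum_j\lambda_j$ satisfies $\Phi(\alpha)<3\varepsilon$.
\end{thm}

\begin{proof}
By Theorem~\ref{thm:portfolio} there are floors $L_i$ with
$\sum_i\varepsilon_i+\prod_i\varphi_i(L_i)<\varepsilon$, where
$\varepsilon_i=\Pr(X_i<L_i)$. Let $j_i=\lfloor n\varepsilon_i/\varepsilon\rfloor+1$.
Then $1\le j_i\le n$, $\sum_ij_i\le2n$ and $L_{ij_i}\ge L_i$. Since $\varphi_i$
is nonincreasing, the minimum is less than $\varepsilon$. For every feasible
choice in \eqref{eq:dp}, the sum in \eqref{eq:port} is at most $2\varepsilon$.
\end{proof}

A small example shows why the floors must be allowed to move. Take ten
investments, each paying $\tau+1$ except that with probability $10^{-6}$ it
pays $\tau-1000$. With the true floors, each factor is
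\[
\inf_{\lambda>0}\big\{(1-10^{-6})e^{-\lambda}+10^{-6}e^{1000\lambda}\big\}>0.98,
\]
since the first term exceeds $0.98$ for $\lambda\le0.014$ and the second
exceeds $1$ for larger $\lambda$. The product is above $80\%$. Raising one floor
to $\tau+1$ makes its factor zero and certifies a shortfall probability of
$10^{-6}$.

The square root in Theorem~\ref{thm:portfolio} is optimal. Take two investments
that pay $0$ with probability $p<1/e$ and $1$ otherwise. Let
$\tau=(1-\gamma)/2$ with $\gamma=1/\ln(1/p)$. Every portfolio falls short when
both pay $0$, and the equal-weight portfolio falls short only then, so
$\Phi^*=p^2$. A positive floor costs at least $p$. If neither floor is
positive, \eqref{eq:gm} gives $\varphi_i\ge p^{1-\tau}(1-p)^\tau$. Hence
$\Psi\ge(1-p)\sqrt{\Phi^*}/e$.

Allowing weights of both signs gives a geometric statement. Tukey's half-space
depth of a point $x\in\mathbb{R}^n$ is
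$d(x)=\inf_{\alpha\ne0}\Pr(\sum_i\alpha_i(X_i-x_i)\ge0)$. With $I_1,\ldots,I_n$
ranging over closed half-lines, the proof of Theorem~\ref{thm:portfolio} gives
\[
d(x)\le\inf_{I_1,\ldots,I_n}\Big\{\sum_i\Pr(X_i\notin I_i)+
\prod_i\inf_{\lambda\ne0}\E[e^{\lambda(X_i-x_i)};X_i\in I_i]\Big\}
\le10^4\sqrt{d(x)}.
\]
Comparisons of depth with the untruncated Cram\'er transform are central to the
study of random polytopes. They are known, for example, for convex bodies
\cite{Paf26} and for products of a fixed marginal in a restricted region
\cite{BP26}. The truncated comparison holds for every product measure at every
point.

\section{Conclusions}

With well-chosen individual ceilings, the exponential bound determines the
logarithm of any tail probability of an independent sum within a factor of two,
up to an additive constant. With $k$ rounds of truncation the factor becomes
$1+1/k$, up to an additive term that depends only on $k$. These factors are
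optimal. The first bound keeps the product form that makes portfolio
optimization separable, so its guarantee extends to the choice of portfolio.
The best numerical constants, and the best dependence of the prefactor on $k$,
remain open.

\appendix

\section{A reverse Chernoff inequality}

The proof of Theorem~\ref{thm:main} relies on the following result.

\begin{thm}
\label{thm:reverse}
Let $n\ge1$, let $M_1,\ldots,M_n$ be real and let $X_i\in[-\infty,M_i]$ be
independent. Write $q=q(X,t)$, $J=J(X,t)$ and
\[
\eta=\max_i\Pr\Big(M_i+\sum_{j\ne i}X_j\ge t\Big).
\]
If $J>0$ and $K=\ln(1/J)$, then for every $u\ge1$
\[
J\le1000\Big(1+\frac Ku\Big)(\eta+e^uq).
\]
\end{thm}

The argument combines Cram\'er's change of measure, a leave-one-out identity of
the kind used in Stein's method, and Feige's inequality
\cite[Theorem~1]{Fei06}. The last states that independent nonnegative $Z_i$
with $\E[Z_i]\le1$ satisfy $\Pr(\sum_iZ_i<\sum_i\E[Z_i]+1)\ge1/13$. Taking
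$Z_i=1-W_i/\ell$ shows that, for independent centered variables $W_i\le\ell$,
\begin{equation}
\label{eq:feige}
\Pr\Big(\sum_iW_i\ge-\ell\Big)\ge\frac1{13}.
\end{equation}
This also holds for $\ell=0$, when all $W_i$ vanish.

\begin{proof}
\emph{Reductions.} Since $J>0$, the probability $\pi$ that all $X_i$ are finite
is positive. Conditioning each $X_i$ to be finite divides $J$ and $q$ by $\pi$,
multiplies $\eta$ by at most $1/\pi$, and does not increase $K$. We may
therefore assume that the $X_i$ are real-valued.

Let $S=\sum_iX_i$, whose mean lies in $[-\infty,\infty)$. If
$t\ge\operatorname{ess\,sup}S$, letting $\lambda\to\infty$ shows that $J=q$. If
$t\le\E[S]$, choose $j$ to maximize $\ell=M_j-\E[X_j]$ and apply
\eqref{eq:feige} to $X_i-\E[X_i]$ for $i\ne j$. This gives
$\eta\ge1/13\ge J/13$. The theorem holds in both cases.

\emph{Change of measure.} In the remaining case
$\E[S]<t<\operatorname{ess\,sup}S$. The derivative of $\ln\E[e^{\lambda S}]$
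increases from $\E[S]$ to $\operatorname{ess\,sup}S$, so it equals $t$ at some
$\lambda>0$. This $\lambda$ attains the infimum that defines $J$. Put
\[
R_i=\lambda X_i-\ln\E[e^{\lambda X_i}],\qquad
U_i=\lambda M_i-\ln\E[e^{\lambda X_i}],
\]
and let $Q$ be the probability measure with density $\exp(\sum_iR_i)$. Under
$Q$ the $R_i$ are independent, with $R_i\le U_i$ and $\E_Q[e^{-R_i}]=1$. In
particular they are integrable, and $D_i=\E_Q[R_i]$ lies in $[0,U_i]$ by
Jensen's inequality. Since $\E_Q[S]=t$, we have $\sum_iD_i=K$. Define
\[
Y=\sum_i(R_i-D_i)=\lambda(S-t),\qquad V_i=Y-R_i.
\]
Under $Q$, the variable $V_i$ is independent of $R_i$. Changing measure gives
\[
a:=\frac qJ=\E_Q[e^{-Y};Y\ge0],\qquad
b:=\frac\eta J=\max_i\E_Q[e^{-V_i};V_i\ge-U_i].
\]
Let $\delta=10^{-3}$ and suppose, for a contradiction, that
\begin{equation}
\label{eq:contra}
b+e^ua<\theta:=\frac{\delta u}{u+K}.
\end{equation}
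Note that $\theta\le\delta$ and $K\theta\le\delta u$. We will show that the
positive part $Y_+$ has small mean although $Q(Y\ge0)$ is bounded below. This
will force $a$ to be large.

\emph{Step 1: the mean of $Y_+$.} Let $g(y)=\min(1,e^{-y})$ and
$G_i(v)=\E_Q[(D_i-R_i)g(v+R_i)]$. Since $\E_Q[Y]=0$ and
$-Y=\sum_i(D_i-R_i)$,
\begin{align}
\E_Q[Y_+]&=\E_Q[Ye^{-Y};Y\ge0]-\E_Q[Yg(Y)]\notag\\
&=\E_Q[Ye^{-Y};Y\ge0]+\sum_i\E_Q[G_i(V_i)].\label{eq:stein}
\end{align}
Write $\kappa_i=\min(D_i,1)$. Theorem~\ref{thm:single} below shows that
$G_i(v)=0$ for $v<-U_i$ and that $G_i(v)\le e^{-v}(2D_i+\kappa_iv_+)$ for all
$v$. Let
\[
H=\ln\frac{1+K}{\delta},\qquad\beta_i=\E_Q[e^{-V_i};V_i\ge1].
\]
Every real $v$ satisfies $ve^{-v}\le He^{-v}+e^{-H}$. We use this for $Y\ge0$
and for $V_i\ge1$, and we use $\kappa_iv_+\le D_i$ for $v<1$. The result is
\begin{align*}
\E_Q[Ye^{-Y};Y\ge0]&\le Ha+e^{-H},\\
\E_Q[G_i(V_i)]&\le3D_ib+H\kappa_i\beta_i+D_ie^{-H}.
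\end{align*}
Inserting these into \eqref{eq:stein} and using \eqref{eq:contra} gives
\begin{equation}
\label{eq:pre}
\E_Q[Y_+]\le3\delta u+\delta+H\Big(\delta+\sum_i\kappa_i\beta_i\Big).
\end{equation}

It remains to bound $\beta_i$. Clearly $\beta_i\le b<\theta$. Moreover,
$V_i\ge1$ and $R_i\ge-1$ together imply $Y\ge0$, so by independence
\[
a\ge\beta_i\,\E_Q[e^{-R_i};R_i\ge-1].
\]
Markov's inequality gives $w_i:=Q(R_i\ge-1)\ge1-1/e$. Since $s\le e^{s-1}$ for
all $s$, we also have
\[
\E_Q[R_i;R_i\ge-1]=D_i+\E_Q[-R_i;R_i<-1]\le D_i+1/e.
\]
By Jensen's inequality,
\[
\E_Q[e^{-R_i};R_i\ge-1]\ge w_i\exp\Big(-\frac{D_i+1/e}{w_i}\Big)\ge\frac13e^{-2D_i},
\]
where we used $(1-1/e)e^{-1/(e-1)}>0.35$. Hence
$\beta_i\le3e^{2D_i}a\le3e^{2D_i-u}\theta$.

If $D_i\ge u/4$, then $\kappa_i\beta_i\le\theta\le4D_i\theta/u$. If $D_i<u/4$,
then $\kappa_i\beta_i\le3D_ie^{-u/2}\theta\le3D_i\theta/u$. Thus
$\sum_i\kappa_i\beta_i\le4K\theta/u\le4\delta$, and \eqref{eq:pre} yields
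\begin{equation}
\label{eq:mean}
\E_Q[Y_+]\le\delta(4u+5H).
\end{equation}

\emph{Step 2: the probability $w=Q(Y\ge0)$.} Choose $j$ to maximize
$\ell=U_j-D_j$. Apply \eqref{eq:feige} under $Q$ to the variables $R_i-D_i$ for
$i\ne j$, whose sum is $V_j+D_j$. This gives $Q(V_j\ge-U_j)\ge1/13$.

Let $x=\frac12\ln(1/\delta)$. By the formula for $b$,
\[
Q(-U_j\le V_j\le x)\le e^xb\le\sqrt\delta.
\]
If $V_j>x$, then $Y\ge0$ or $R_j<-x$. By Markov's inequality the latter event
has probability at most $e^{-x}=\sqrt\delta$. Therefore
\[
w\ge\frac1{13}-2\sqrt\delta>\frac1{75}.
\]

\emph{Step 3: the contradiction.} Jensen's inequality and \eqref{eq:mean} give
\[
a\ge w\exp\big(-\E_Q[Y_+]/w\big)\ge\frac1{75}e^{-0.3u}\Big(\frac{\delta}{1+K}\Big)^{0.375}.
\]
Now $\delta^{0.375}>0.074$, $(1+K)^{0.375}\le u+K$ and
$e^{0.7u}\ge0.7eu>1.9u$. Hence
\[
e^ua>\frac{0.074\cdot1.9}{75}\cdot\frac u{u+K}>\theta,
\]
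which contradicts \eqref{eq:contra}.
\end{proof}

\section{An estimate for one summand}

\begin{thm}
\label{thm:single}
Let $R\le U$ be a random variable with $\E[e^{-R}]=1$ and mean $D$. Let
$g(y)=\min(1,e^{-y})$ and $G(v)=\E[(D-R)g(v+R)]$. Then $G(v)=0$ for $v<-U$, and
for all real $v$
\[
G(v)\le g(v)\big(2D+\min(D,1)\,v_+\big).
\]
\end{thm}

\begin{proof}
If $v<-U$, then $g(v+R)=1$ and so $G(v)=0$. For general $v$, we have
$\E[D-R]=0$, $D\ge0$ and $\E[g(v+R)]\le\min(1,e^{-v}\E[e^{-R}])=g(v)$. Hence
\[
G(v)=\E\big[(D-R)\big(g(v+R)-g(v)\big)\big]\le\E[f(R)],
\]
where $f(r)=r\big(g(v)-g(v+r)\big)$. Let $\psi(r)=e^{-r}-1+r\ge0$. Then
$\E[\psi(R)]=D$. Since $\psi(r)\le e^{-r}$ for $r<0$, we also have
$\E[\psi(R);R<0]\le\min(D,1)$. It therefore suffices to prove that
\[
f(r)\le g(v)\big(2+v_+\mathbf{1}_{\{r<0\}}\big)\psi(r).
\]

For $r\ge0$ we have $g(v+r)\ge g(v)e^{-r}$, so $f(r)\le g(v)r(1-e^{-r})$. By
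concavity of the integrand,
$\psi(r)=\int_0^r(1-e^{-z})\,dz\ge r(1-e^{-r})/2$, as required.

Now let $r=-s<0$. If $v\le0$, then $f(r)=0$. If $v>0$, put $m=\min(s,v)$, so
that $f(r)=g(v)s(e^m-1)$. Since $\psi(-m)\ge m^2/2$,
\[
m(e^m-1)=m\psi(-m)+m^2\le(m+2)\psi(-m).
\]
The function $\psi(-s)/s$ is increasing for $s>0$. Therefore
\[
s(e^m-1)\le(m+2)\frac sm\psi(-m)\le(v+2)\psi(-s),
\]
which completes the proof.
\end{proof}

\end{document}
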